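# A SHORT PROOF OF THE SAMPLE COMPLEXITY BOUND FOR JOINT STRUCTURE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sihag and Tajer stated a lower bound on the number of samples needed to approximately recover two Ising models whose graphs agree on a known set of nodes. This paper gives a short, self-contained proof of that bound, with the same recovery criterion and constants. The proof attaches leaves to a fixed graph at random and shows that their parents cannot be identified. Its only probabilistic inequalities are those of Markov and Chebyshev. The bound is asymptotic: either the tolerated distortion or the ratio of the edge bound to the degree bound grows. We also make explicit two conditions that hold whenever the degree and edge bounds of the graph class can be attained. The original statement omits them, and it is false if either is dropped.

***Index Terms*—** Approximate recovery, Ising models, joint model selection, lower bounds.

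## 1. INTRODUCTION

A graphical model records the direct interactions among random variables as the edges of a graph, and structure learning asks for this graph given samples. When two networks have a part in common, samples from one also carry information about the other. It is then natural to ask how many samples remain necessary when the two are learned together.

The main result of Sihag and Tajer [1, Theorem 1] gives such a necessary condition for Ising models with bounded degree, a bounded number of edges, and small local separators. The bound has two terms. One is logarithmic in the number of nodes, and the other is exponential in the connectivity parameters.

We derive both terms from one observation: the spin of a leaf is a noisy copy of the spin of its parent. The parent is hard to find if there are many candidates, which gives the first term. It is also hard to find if there are two candidates that almost always agree, which gives the second. The result is proved under the nondegeneracy conditions (3), in the limit specified in Section 3.2. The separate Gaussian results of [1] are not treated.

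### 1.1. Related Work

Lower bounds for exact recovery of one Ising model were established in [2] and [3]. Scarlett and Cevher [4] extended them to approximate recovery. Their Theorem 5 is the single-graph counterpart of the bound studied here, which is stated in [1] without proof. Further results on pairs of similar graphs appear in [5] and [6].

Several of our ingredients are known. Hiding a few edges among independent spins is the method behind the logarithmic bounds of [2] and [4]. Common neighbors are used to correlate two spins in [7] and [3]. Bresler and Karzand [8] use the difficulty of deciding at which end of a strong edge another edge is attached, for exact recovery of trees with unequal weights. The description of an edge as a random copying operation is standard in broadcasting on trees [9]. The likelihood truncation in Section 4.2 is the usual argument for Wolfowitz's strong converse [10]. Our contribution is a pair of ensembles for which these elementary ideas prove the whole bound.

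## 2. GRAPH MODEL

Let $\mathcal G_1=(V,E_1)$ and $\mathcal G_2=(V,E_2)$ be undirected graphs on $V=\{1,\dots,p\}$. Fix $\zeta\in(0,1)$ and a known cluster $V_c\subset V$ of size $\lfloor\zeta p\rfloor$. Write $W\triangleq V\setminus V_c$, so that $|W|\ge(1-\zeta)p$.

**Definition 1.** *The two graphs are $\zeta$-similar if they induce the same subgraph on $V_c$.*

Edges that meet $W$ may or may not agree. A decoder receives $n$ samples from each graph, all independent, and returns edge sets $\hat E_1$ and $\hat E_2$.

## 3. PROBLEM FORMULATION

### 3.1. Ising Model

For $\lambda>0$, a sample from the graph $(V,E)$ has distribution

$$f(x)\propto\exp\Big(\lambda\sum_{\{u,v\}\in E}x^ux^v\Big),\qquad x\in\{-1,1\}^V. \tag{1}$$

Let $d,k,\eta,\gamma$ be positive integers and let $\theta\in(0,1)$. The class $\bar{\mathcal I}$ consists of the $\zeta$-similar pairs in which each graph satisfies the following constraints.

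1. It has at most $k$ edges, of which at most $\lfloor\theta k\rfloor$ lie inside $V_c$.
2. Every degree is at most $d$.
3. For any two non-adjacent nodes, some set of at most $\eta$ other nodes meets every path of length at most $\gamma$ between them.

### 3.2. Recovery Criterion

As in [1], the error probability at distortion $q$ is

$$\mathsf P^q_{\bar{\mathcal I}}\triangleq\max_{(\mathcal G_1,\mathcal G_2)\in\bar{\mathcal I}}\mathbb P\Big[\min_{i\in\{1,2\}}|E_i\Delta\hat E_i|\ge q\Big]. \tag{2}$$

Thus the decoder succeeds as soon as one of its two estimates is accurate. We assume that

$$d\le k\le\theta k+d|W|. \tag{3}$$

The first inequality holds if some graph in the class has a node of degree $d$. The second holds if some graph in the class has $k$ edges. These conditions are not written in [1], but Section 4.4 shows that neither can be omitted.

The limit behind the $o(1)$ term is also left unspecified in [1]. We fix $\zeta$, $\theta$ and the parameter $\beta$ of Theorem 1, and let $\max\{q,k/d\}\to\infty$. Under the hypotheses of that theorem, this forces $p\to\infty$. All other parameters, including $\lambda$, may vary freely.

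### 3.3. Comparison with Existing Works

The closest proof known to us is the single-graph argument of [4]. It uses a version of Fano's inequality for approximate recovery, counts of the graphs in an edit-distance ball, and divergence bounds between Ising models. The divergence bounds rest on monotonicity of correlations and on the disjoint-path estimates of [3].

None of these tools is needed below. Our ensembles do not depend on $\gamma$ except through $q$, and the separator constraint holds for a trivial reason. The only Ising computations are sums over a single spin.

## 4. MAIN RESULTS

Logarithms are natural. We write $t\triangleq\tanh\lambda$ and $h(\beta)\triangleq-\beta\log\beta-(1-\beta)\log(1-\beta)$.

**Theorem 1** (Class $\bar{\mathcal I}$ with $k\le p/4$). *Assume (3), $k\le p/4$ and $\eta\le\lfloor d/2\rfloor$. Let $m\in\{0,\dots,\lfloor d/2\rfloor-\eta\}$, $\beta\in(0,\frac12)$, $c\in(1/\eta,1]$, and*

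$$q=\Big\lfloor\beta\,\frac{(c\eta-1)^2k}{2c\eta\,(2\eta+m(\gamma+1))}\Big\rfloor .$$

*Then, as $\max\{q,k/d\}\to\infty$ with $\zeta,\theta,\beta$ fixed, every decoder with $\mathsf P^q_{\bar{\mathcal I}}\le\delta$ satisfies*

$$n\ge\max\{A_1,A_2\}\,(1-\delta-o(1)), \tag{4}$$

*where*

$$A_1\triangleq\frac{2(1-\theta)k\log(p(1-\zeta))+k\theta\log(\zeta p)-2q\log p}{k\lambda t},$$

$$A_2\triangleq\frac{1+(\cosh2\lambda)^{(1-c)\eta-1}\Big(\frac{1+t^{\gamma+1}}{1-t^{\gamma+1}}\Big)^m}{2\lambda c\eta}\,\big((1-\zeta/2)\log2-h(\beta)\big).$$

The hypotheses imply

$$\eta\ge2,\qquad d\ge2(\eta+m),\qquad q\le\frac{\beta(c\eta-1)k}{4(\eta+m)}<\frac k8. \tag{5}$$

In particular, $A_1>0$ for large $p$, so (4) needs proof only when its last factor is positive. We may assume $q\ge1$, since $q=0$ forces $\delta\ge1$.

### 4.1. Graphs with Random Leaves

Fix a set $L\subset V$ of $N$ *leaves* and a graph $H$ on $V\setminus L$. Join each leaf $z$ to a random *parent* $\pi(z)\in V\setminus L$. We use three observations.

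*Sampling.* For $x,y\in\{-1,1\}$,

$$\frac{e^{\lambda xy}}{2\cosh\lambda}=\frac{1+txy}{2}=t\,\mathbf 1\{y=x\}+\frac{1-t}{2}. \tag{6}$$

Hence a sample can be generated in two steps. First draw the spins on $V\setminus L$ from the Ising model on $H$, which does not involve $\pi$. Then let each leaf, independently, copy its parent with probability $t$ and otherwise take a fair random sign.

*Decoding.* Given an estimate $\hat E$, guess that the parent of $z$ is its lowest-numbered $\hat E$-neighbor in $V\setminus L$. If there is none, make any fixed guess. A wrong guess implies that $E\Delta\hat E$ contains a pair joining $z$ to $V\setminus L$, and different leaves give different pairs. So, for any random pair of such graphs lying in $\bar{\mathcal I}$,

$$1-\delta\le\mathbb P\big[\text{for some }i,\text{ fewer than }q\text{ guesses for }\mathcal G_i\text{ are wrong}\big]. \tag{7}$$

*Separation.* In both ensembles below, any two non-adjacent nodes of the same component include one of degree at most $2\le\eta$. Its neighbors block all paths between the two. The separator constraint therefore holds for every $\gamma$.

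### 4.2. Many Candidate Parents: The Term $A_1$

*Ensemble.* Let $H$ have no edges, and put $N=\lceil3q/2\rceil\le2q$. Choose a set $S$ of candidate parents as specified below, and choose $L$ disjoint from $S$. Give each node of $S$ exactly $d$ slots, and assign the leaves to distinct slots uniformly at random. The result is a union of stars with degrees at most $d$ and $N\le k$ edges. There are two cases.

1. If $(1-\theta)k>2q$, take $S\subseteq W$ of size $\min\{|W|,\lfloor p/2\rfloor\}$. No edge lies inside $V_c$, so we may draw $\mathcal G_1$ and $\mathcal G_2$ independently. Each is observed $\nu=n$ times.
2. If $(1-\theta)k\le2q$, take any $S$ of size $\lfloor p/2\rfloor$ and let $\mathcal G_1=\mathcal G_2$. This is allowed because $\theta k\ge k-2q\ge N$. The common graph is observed $\nu=2n$ times.

In both cases $|S|=\Omega(p)$, and $d|S|\ge2q$ by (3) and (5).

*One leaf.* Fix a leaf $z$ of $\mathcal G_i$. Condition on the slots of the other leaves, and on all data except the $\nu$ observed spins $y=(y_1,\dots,y_\nu)$ of $z$. The slot of $z$ is then uniform among $d|S|-N+1\ge d|S|/4$ free slots. Thus each candidate is the parent with probability at most $4/|S|$.

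By (6), if the parent is $a$, then $y$ has probability $2^{-\nu}\Lambda_a(y)$, where

$$\Lambda_a(y)\triangleq\prod_{j=1}^{\nu}(1+t\,x_j^a\,y_j)$$

and $x^a_j$ is the spin of $a$ in sample $j$. Each of the $2^\nu$ values of $y$ produces one guess. Summing over them gives, for every $\tau>0$,

$$\mathbb P\big[\text{the guess is right and }\Lambda_{\pi(z)}(y)\le\tau\big]\le\frac{4\tau}{|S|}. \tag{8}$$

By (6) again, $\log\Lambda_{\pi(z)}(y)=\sum_j(\lambda\xi_j-\log\cosh\lambda)$, where the $\xi_j$ are independent signs of mean $t$. Concavity of $\tanh$ gives $\log\cosh\lambda=\int_0^\lambda\tanh u\,du\ge\lambda t/2$, so each summand has mean at most $\lambda t/2$. Its variance is $\lambda^2(1-t^2)\le\lambda t$, because $\lambda\le\sinh\lambda\cosh\lambda$.

Put $\varepsilon=(\log p)^{-1/3}$ and $\tau=p^{1-\varepsilon}$, and suppose that

$$\nu\lambda t\le2(1-2\varepsilon)\log p. \tag{9}$$

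Chebyshev's inequality gives $\mathbb P[\Lambda_{\pi(z)}(y)>\tau]\le2\log p/(\varepsilon\log p)^2=2\varepsilon$. Together with (8), this shows that the guess is right with probability at most

$$\rho\triangleq2\varepsilon+4p^{1-\varepsilon}/|S|=o(1).$$

*All leaves.* If fewer than $q$ guesses for a graph are wrong, then more than $N-q\ge N/3$ are right. By Markov's inequality, this has probability at most $3\rho$ for each graph. So by (7), either $1-\delta\le6\rho$ or (9) fails. In both events,

$$\nu\ge\frac{2\log p}{\lambda t}\,(1-\delta-6\rho). \tag{10}$$

Finally, $A_1\le(2-\theta-2q/k)\log p/(\lambda t)$. The coefficient $2-\theta-2q/k$ is at most $2$ in Case 1, where $\nu=n$. It is at most $1$ in Case 2, where $\nu=2n$. Hence (10) proves the bound with $A_1$.

### 4.3. Two Nearly Identical Parents: The Term $A_2$

*Ensemble.* Put

$$s=\eta+m-\lceil c\eta\rceil\ge0,\qquad \ell=d-2s-1\ge3,\qquad b=\Big\lceil\frac{k}{2d}\Big\rceil .$$

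A *block* consists of two adjacent *hubs*, $s$ further nodes joined to both hubs, and $\ell$ leaves. Each leaf picks one of the two hubs as its parent by an independent fair coin. Let $\mathcal G_1=\mathcal G_2$ consist of $b$ disjoint blocks, with all remaining nodes isolated. The decoder sees $2n$ samples from this graph.

A block has exactly $d$ edges, so all degrees are at most $d$. Since $d\le k$, there are $bd\le k$ edges, and the blocks use at most $2k\le p$ nodes.

Place the hubs of $\min\{b,\lfloor|W|/2\rfloor\}$ blocks in $W$, and place the other nodes arbitrarily. These blocks have no edge inside $V_c$, because every edge meets a hub. If other blocks remain, then $k/d>|W|-1\ge3/\theta$ for large $p$. By (3), the number of edges inside $V_c$ is then at most

$$d\big(b-\lfloor|W|/2\rfloor\big)\le\tfrac12\big(k-d|W|+3d\big)\le\theta k .$$

So the pair lies in $\bar{\mathcal I}$. By (5), the number of leaves satisfies

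$$N=b\ell\ge\frac k2\Big(1-\frac{2s+1}{d}\Big)\ge\frac k2\cdot\frac{2\lceil c\eta\rceil-1}{2(\eta+m)}\ge\frac{2q}{\beta}. \tag{11}$$

Also $N\ge k/d$, and therefore $N\to\infty$.

*One leaf.* Summing (1) over the spin of a common neighbor of two hubs gives a factor $2\cosh2\lambda$ if the hubs agree, and a factor $2$ otherwise. Taking into account the edge between them, the hubs disagree with probability $1/(1+R)$, where

$$R\triangleq e^{2\lambda}(\cosh2\lambda)^s .$$

For all $2n$ samples, draw in advance the spins on $H$, the decisions to copy, and the fair signs. Call this collection $\omega$; it is independent of $\pi$. Say that a leaf is *exposed* if, in some sample, it copies while its two hubs disagree. Exposure depends only on $\omega$, and it has probability at most $2nt/(1+R)$. An unexposed leaf shows the same spins whichever hub is its parent.

*All leaves.* Let $U$ be the number of unexposed leaves. Markov's inequality, applied to $N-U$, gives

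$$\mathbb P[U<2\beta N]\le\frac{2nt}{(1-2\beta)(1+R)}. \tag{12}$$

Now condition on $\omega$ and on the parents of the exposed leaves. This fixes all the data, and hence all the guesses. The parents of the $U$ unexposed leaves are still independent fair choices. For each of the two estimates, the number of wrong guesses therefore stochastically dominates a $\mathrm{Binomial}(U,\frac12)$ variable.

If $U\ge2\beta N$, then $q\le U/4$ by (11). Chebyshev's inequality then bounds the probability of fewer than $q$ wrong guesses by $4/U\le2/(\beta N)$. Combining this with (7) and (12) yields

$$1-\delta\le\frac{2nt}{(1-2\beta)(1+R)}+\frac4{\beta N},$$

that is,

$$n\ge\frac{(1-2\beta)(1+R)}{2t}\Big(1-\delta-\frac4{\beta N}\Big). \tag{13}$$

It remains to compare (13) with $A_2$. We have $s\ge(1-c)\eta-1+m$ and

$$\cosh2\lambda=\frac{1+t^2}{1-t^2}\ge\frac{1+t^{\gamma+1}}{1-t^{\gamma+1}},$$

so $1+R$ is at least the numerator of the fraction in $A_2$. Concavity of $h$ gives $h(\beta)\ge2\beta\log2$, and hence $(1-\zeta/2)\log2-h(\beta)\le1-2\beta$. Since $t\le\lambda\le\lambda c\eta$, the coefficient in (13) is at least $A_2$. This completes the proof of Theorem 1. $\square$

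The same comparison shows that the coefficient in (13) is at least $c\eta A_2$. Unlike $A_2$, it does not depend on $\gamma$.

### 4.4. Degenerate Parameters

The following examples are not used in the proof. They show that Theorem 1 becomes false if either inequality in (3) is removed. In both, $\lambda$ is fixed, $\gamma=1$, $m=0$ and $q\to\infty$.

1. *Unattainable edge bound.* Take $d=4$, $\eta=2$, $c=1$, $\beta=1/4$, $k=\lfloor p/4\rfloor$ and $\theta=1-\zeta=1/2000$. Then $q\sim p/256$. Every graph in the class has at most $\theta k+4|W|\le p/8000+p/500+4$ edges, which is less than $q$ for large $p$. The decoder that returns two empty graphs never errs and needs no samples, yet $A_1\to\infty$.

2. *Unattainable degree bound.* Take $\eta=\lfloor p/4\rfloor$, $d=2\eta$, $c=1/2$ and $\beta=1/100$. Then $A_2$ grows exponentially in $p$, whatever $k$ is. By the sufficient condition for edge-bounded graphs in [2], there is a constant $C(k,\lambda)$ such that $C(k,\lambda)\log p$ samples from (1) recover any graph with at most $k$ edges exactly, with error probability at most $1/4$. Let $k\to\infty$ so slowly that $C(k,\lambda)\le p$ and $k\le p/4$. Then $q\sim k/800$, and decoding the two graphs separately achieves $\delta=1/2$ with $O(p\log p)$ samples.

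## 5. CONCLUSION

We have proved the Ising bound of [1] under the conditions (3), neither of which can be omitted, in the limit $\max\{q,k/d\}\to\infty$. Both terms measure the cost of finding the parents of leaves. The logarithmic term follows from a likelihood estimate for a single leaf. The exponential term holds because a leaf reveals nothing about its parent until it copies at a moment when the two candidates disagree.

## 6. REFERENCES

[1] S. Sihag and A. Tajer, "Sample complexity of joint structure learning," in *Proc. IEEE International Conference on Acoustics, Speech and Signal Processing*, May 2019.

[2] N. P. Santhanam and M. J. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," *IEEE Transactions on Information Theory*, vol. 58, no. 7, pp. 4117–4134, 2012.

[3] R. Tandon, K. Shanmugam, P. Ravikumar, and A. G. Dimakis, "On the information theoretic limits of learning Ising models," in *Proc. Advances in Neural Information Processing Systems*, 2014, pp. 2303–2311.

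[4] J. Scarlett and V. Cevher, "On the difficulty of selecting Ising models with approximate recovery," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 2, no. 4, pp. 625–638, 2016.

[5] S. Sihag and A. Tajer, "Structure learning with side information: Sample complexity," in *Proc. Advances in Neural Information Processing Systems*, 2019, pp. 14380–14390.

[6] S. Sihag and A. Tajer, "Estimating structurally similar graphical models," *IEEE Transactions on Information Theory*, 2023.

[7] J. Bento and A. Montanari, "On the trade-off between complexity and correlation decay in structural learning algorithms," arXiv:1110.1769, 2011.

[8] G. Bresler and M. Karzand, "Learning a tree-structured Ising model in order to make predictions," *The Annals of Statistics*, vol. 48, no. 2, 2020; arXiv:1604.06749.

[9] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, "Broadcasting on trees and the Ising model," *The Annals of Applied Probability*, vol. 10, no. 2, pp. 410–433, 2000.

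[10] J. Wolfowitz, "The coding of messages subject to chance errors," *Illinois Journal of Mathematics*, vol. 1, no. 4, pp. 591–606, 1957.
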